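# The price of tuning reactive resource allocation in parallel multi-start search

Claude

*Autonomous unpublished manuscript*

**Abstract** In the parallel multi-start scheme of Sun and Garcia (J Glob Optim 67:135–149, 2017), time is divided into rounds of length $T_0$. An unfinished local search survives a round only if it is already below the best local minimum its thread has found. For plain restarts, not knowing the best cutoff costs a logarithmic factor. We show that for this reactive rule the cost is polynomial, and we determine its order. We assume that the local search is a deterministic descent method, that the sampling densities stay within a fixed factor of the uniform density, and that only oracle calls take time. Suppose the best round length finds a global minimum in median time at most $\tau$. Then the optimal worst-case expected time without that round length is $\Theta(\tau^{3/2}/\sqrt{\log\tau})$, for any number of threads. If groups of $G$ threads share their best value and continued searches are never interrupted, it is $\Theta(\tau^{3/2}/\sqrt{1+(\log\tau)/G})$. The lower bound uses piecewise linear functions of one variable and applies to every randomized algorithm with a local oracle. The upper bound is attained by running all round lengths on common starting points.

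**Keywords** Model-based search · Parallel algorithms · Restart strategies · Lower bounds

## 1 Introduction and literature review

We study how far the reactive resource allocation of Sun and Garcia [1] can be improved. Their scheme extends the interactive model-based search of Wang and Garcia [2] to local searches of varying duration. Each of $M$ threads draws a starting point from a "model" (a probability density) and searches from it for $T_0$ units of time. An incomplete search is continued if its value is lower than that of every local minimum the thread has found, and is dropped otherwise. The threads interact through the selection of their models. The analysis in [1] takes $T_0$ as given. Since a good value depends on the unknown objective, a natural improvement would be a method that performs nearly as well as the best $T_0$ without being told it.

For searches that are never continued, such a method is classical. Luby, Sinclair and Zuckerman [3] gave a universal sequence of cutoffs that loses a logarithmic factor against the best cutoff, and showed that no sequence does better in the worst case. See [4] for parallel versions and [5] for refinements.

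We show that the continuation rule changes the answer. Consider deterministic descent methods and models within a fixed factor of the uniform density, and let $\tau$ be the median time the scheme needs with its best round length. The best possible guarantee in terms of $\tau$ has order

$$\frac{\tau^{3/2}}{\sqrt{\log \tau}}.$$

The constants do not depend on $M$. The lower bound allows any interaction among threads and any choice of query points. The logarithm arises because each thread must learn its own threshold for continuation, and it disappears when at least $\log\tau$ threads learn a threshold together.

To our knowledge, neither a polynomial lower bound on this loss nor a subquadratic upper bound on the time was known. For one thread, the starting points that reach a global minimum within $\tau$ steps must have measure $\Omega(1/\tau)$, so [3] gives $O(\tau^2\log\tau)$. The lower bound in [3] concerns strategies that ignore objective values.

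Several methods do use these values. György and Kocsis [6] prove an at most quadratic increase in evaluations relative to a search started in the best basin. Hyperband [7] is analyzed in terms of a convergence envelope and the distribution of limit values. Streeter [8] finds the optimal policy when the distribution of trajectories is known, and observes experimentally that model-free methods fall well short of it. The length of an initial trial period has been analyzed on benchmark functions for bet-and-run strategies [9] and algorithm configurators [10]. None of these works takes the rule of [1] as its benchmark.

Our proofs borrow some standard devices. Hiding a minimizer in nested intervals follows Nemirovski and Yudin [11], and we count revealed bits as in black-box lower bounds for LeadingOnes [12]. Grill, Valko and Munos [13] share evaluations among copies of an optimizer with different parameters. We also use correlated sampling [14] and Brent's scheduling principle [15]. The new ingredients are the landscape of Sect. 3 and Lemma 3, which limits how much different round lengths can disagree about which searches to continue.

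Section 2 describes the scheme and the benchmark. Section 3 proves the lower bound, and Sect. 4 gives an algorithm that attains it.

## 2 Reactive model-based search in real time

Let $f$ be continuous on a bounded set $\Omega$ with uniform probability measure $\mu$, and let $X^*\neq\emptyset$ be its set of global minimizers. Algorithms access $f$ through a *local oracle*, which at $x$ returns the germ of $f$ at $x$. This includes the value and all one-sided derivatives that exist. In one unit of time each of the $M$ threads can make one call. Other computation and communication are free, and a search may be paused and resumed on any thread. All maps below are assumed measurable.

The local search makes one call per step. Started at $x$, it ends after $T(x)\in\{1,2,\dots\}$ steps at a local minimum of value $Z(x)$. Let $V(x,k)$ be its value after $k\ge1$ steps, with $V(x,k)=Z(x)$ for $k\ge T(x)$.

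**Assumption 1** The local search is deterministic, and $V(x,k)$ is nonincreasing in $k$.

### 2.1 Basic computation

We write $t$ for the round length $T_0$, a positive integer. The threads are divided into *pools* of size $G$, where $G$ divides $M$. Each pool keeps an *incumbent* $\theta$, initially $+\infty$. A round proceeds as follows.

1. Every thread with no search in progress draws a starting point from its model $g$. Given the past, these draws are independent.
2. Every thread runs its search for $t$ steps. If the search ends earlier, the thread waits.
3. The threads of each pool report in order of index. A finished search from $x$ replaces $\theta$ by $\min\{\theta,Z(x)\}$. An unfinished search begun in this round is dropped unless $V(x,t)<\theta$, in which case it is continued in later rounds until it ends.

We call a search *admitted* if $V(x,t)<\theta$, where $\theta$ is the incumbent just before its first report. The case $G=1$ is the continuation rule of [1, Sects. 2.2 and 3.1]. There the test is repeated in every round, but by Assumption 1 a search that passes it once passes it again.

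Models are densities with respect to $\mu$. A *model rule* selects them from $t$ and the observations of all threads in earlier rounds. It may include acceptance-rejection tests and repulsion from earlier starting points. We impose one condition.

**Assumption 2** For some integer $K\geq 1$, every model satisfies $1/K\le g\le K$.

Uniform sampling has $K=1$. Normal densities with a fixed covariance and mean in $\Omega$, conditioned on $\Omega$, also qualify, although $K$ may be large.

### 2.2 Performance with the best round length

Let $\sigma_t$ be the first time a point of $X^*$ is reported when the round length is $t$. Note that $\sigma_t\ge t$. Our benchmark is

$$\tau(f)=\min\{L\in\{2,3,\dots\}:\ \Pr(\sigma_t\le L)\ge \tfrac12\text{ for some }t\}.$$

We use the median because $\sigma_t$ can be infinite with positive probability: a good incumbent may cause every search in the global basin to be dropped. Define

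$$a(L)=1+\frac{\ln L}{G},\qquad \Phi(L)=\frac{L^{3/2}}{\sqrt{a(L)}}.$$

For $L\ge 1$ the function $\Phi$ is increasing, and

$$\Phi(L)\ge L,\qquad 2\le \Phi(2L)/\Phi(L)\le 2^{3/2}. \tag{1}$$

## 3 A lower bound for all interactive algorithms

**Theorem 1** *For every $K$ there are $c>0$ and $L_0$ with the following property. For all integers $L\ge L_0$ and $M\geq1$, and every divisor $G$ of $M$, there are a finite family $\mathcal F$ of continuous piecewise linear functions on $[0,1]$ and a local search satisfying Assumption 1 on $\mathcal F$ such that:*

*(i) $\tau(f)\le L$ for every $f\in\mathcal F$ and every model rule satisfying Assumption 2;*

*(ii) every randomized algorithm making $M$ oracle calls per unit of time needs, on some $f\in\mathcal F$, expected time at least $c\,\Phi(L)$ to query a point with $f(x)\le\min f+1$.*

In the construction, a basin of level $s$ falls to a value near $-s$ at step $s$. Round length $t$ never sees the fall of a level above $t$, and its incumbent soon excludes the levels below $t$. It therefore concentrates on level $t$. The global minimum lies at the end of one long descent, whose level an untuned algorithm does not know.

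### 3.1 The landscape

Set

$$D=\lfloor L/2\rfloor,\qquad m=\left\lfloor \frac{\sqrt{L/a(L)}}{160K^2}\right\rfloor,\qquad B=\left\lceil \frac{M}{160K^2}\right\rceil,$$

$$R=\left\lceil \frac{20K^2(1+\ln m)}{G}\right\rceil,\qquad N=40KmBR,\qquad n=\left\lceil \frac{4KN}{M}\right\rceil+1 .$$

Since $a(L)\le1+\ln L$, we can choose $L_0$, depending only on $K$, so that $m\ge4K$. Then $N\ge M$. We also have $B\le M$ and $R\le20K^2a(L)$. Hence

$$n\le \frac{8KN}{M}\le320K^2mR,\qquad nm\le6400K^4m^2a(L)\le \frac L4<D. \tag{2}$$

Divide $[0,1]$ into $N$ equal cells. The local search is bisection in the cell $I_0$ containing the starting point, with any fixed convention at cell boundaries. Step $k$ queries the midpoint $p_k$ of the closed interval $I_{k-1}$, and $V(x,k)=f(p_k)$. The search stops if $p_k$ is a local minimum. Otherwise $I_k$ is the half of $I_{k-1}$ into which $f$ decreases.

A cell is specified by values $2>v_1>\dots>v_d$ and a word of $d-1$ letters, each "left" or "right". The word determines intervals $I_1,\dots,I_{d-1}$ and midpoints $p_1,\dots,p_d$. Put $f=2$ at the ends of the cell and $f(p_k)=v_k$, and interpolate linearly.

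On either side of $p_d$, later midpoints are closer to $p_d$. Thus $f$ strictly decreases up to $p_d$ and strictly increases after it. Each cell is therefore one basin, and bisection follows the given word, with $T(x)=d$ and $V(x,k)=v_k$ for $k\le d$.

For each *level* $s\in\{1,\dots,m\}$ we use:

- $BR$ *short* cells, with $d=s$, $v_k=1/k$ for $k<s$, and $v_s=-s+\frac12$;
- $B$ *long* cells, with $d=D$, $v_k=1/k$ for $k<s$, and $v_k=-s+\frac1{k+2}$ for $s\le k\le D$.

These are at most $2mBR=N/(20K)$ cells. The others are *neutral*, with $d=1$ and $v_1=0$. Fix the positions of all cells and the words of the short cells.

Each choice of words for the long cells gives a function $f_0>-m$. To obtain a member $f$ of $\mathcal F$, choose one long cell as the *target* and change its last value $v_D$ to $-m-1$. The family $\mathcal F$ consists of all choices of words and target.

### 3.2 Analysis

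**Lemma 1** *Let $f\in\mathcal F$ and let $t$ be the level of its target. Under Assumption 2, $\Pr(\sigma_t\le L)>1/2$.*

*Proof* Consider the first $n$ rounds. By (2), no search in a long cell ends during them. Order the draws by round and then by thread index. Given the earlier draws, each has density between $1/K$ and $K$.

Call a pool *good* if its first draw is neutral. This fails with probability at most $1/20$. In a good pool $\theta\le0$ after the first report, and later draws behave as follows.

- A draw of level above $t$ is unfinished with value $1/t>0$, so it is dropped.
- A short draw of level $s\le t$ ends in its first round with value $-s+\frac12$.
- A long draw of level $s\le t$ has $V(x,t)\in(-s,-s+\frac12)$. It is therefore admitted exactly when no earlier draw of the pool was short with level in $(s,t]$.

In particular, if a good pool draws the target during these rounds, that search is admitted, and $\sigma_t\le nt+D\le L$.

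Call a thread *lost* if its pool is not good, or if during these rounds it admits a search in a long cell other than the target. A given thread draws a long non-target cell of level $t$ with probability at most

$$\frac{nK(B-1)}N\le\frac{8K^2(B-1)}M\le\frac1{20}.$$

Now let $1\le\delta<t$. For the $j$th draw of a good pool to be an admitted long draw of level $t-\delta$, its previous $j-1$ draws must avoid $\delta BR$ short cells. The expected number of such admissions in a pool, counted only if the pool is good, is thus at most

$$\sum_{\delta=1}^{t-1}\sum_{j\ge1}\frac{KB}{N}\left(1-\frac{\delta BR}{KN}\right)^{j-1}=\sum_{\delta=1}^{t-1}\frac{K^2}{\delta R}\le\frac G{20}.$$

Adding the three contributions, the expected number of lost threads is at most $3M/20$. By Markov's inequality, more than $M/2$ are lost with probability at most $3/10$.

Suppose at most $M/2$ threads are lost and $\sigma_t>L$. Then the other threads admit no long search, so they draw in every round. Good pools therefore make at least $(n-1)M/2\ge2KN$ draws in rounds $2,\dots,n$, and all of these miss the target. Goodness is decided in round 1, so each such draw hits the target with conditional probability at least $1/(KN)$. The probability that the first $2KN$ of them exist and all miss is at most $e^{-2}$. Hence $\Pr(\sigma_t>L)\le 3/10+e^{-2}<1/2$. □

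**Lemma 2** *Let $f$ be uniform on $\mathcal F$. An algorithm making $Q$ successive oracle calls queries a point with $f(x)\le-m$ with probability at most $4Q/((D-1)mB)$.*

*Proof* Fix the random bits of the algorithm and run it on $f_0$. The words of the long cells are independent and uniform, and we reveal them as needed. Suppose a query $x$ lies in a long cell of which $k$ letters are known. While $x\in I_k$ and $k<D-1$, reveal the next letter and increase $k$.

Within the cell, the first $k$ letters determine $f_0$ outside the interior of $I_k$. So when this procedure stops, the revealed letters determine the answer to the query. The unrevealed letters remain independent and uniform.

Each new letter excludes $x$ from the next interval with probability $1/2$, unless $x$ is the current midpoint. That exception occurs at most once per query. A query inside a cell therefore reveals at most 3 letters in conditional expectation. A query at a common end of two cells reveals at most $2+2$. In total, at most $4Q$ letters are revealed in expectation.

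Call a long cell *exhausted* if some query lies in its interval $I_{D-1}$. All $D-1$ letters of such a cell are revealed, so the expected number of exhausted cells is at most $4Q/(D-1)$. The target is uniform among the $mB$ long cells and independent of $f_0$. It is therefore exhausted with probability at most $4Q/((D-1)mB)$.

The functions $f$ and $f_0$ differ only in the interior of the target's interval $I_{D-1}$. If the target is not exhausted, the runs on $f$ and $f_0$ coincide, and every value seen exceeds $-m$. □

*Proof of Theorem 1* Part (i) follows from Lemma 1. For (ii), note that $\min f+1=-m$. Making simultaneous calls successive can only help an algorithm. Since $M\le160K^2B$, Lemma 2 shows that the probability of success by time

$$u=\frac{(D-1)m}{1280K^2}$$

is at most $1/2$ for uniform $f$. Hence some $f\in\mathcal F$ requires expected time at least $u/2\ge c\,\Phi(L)$, with $c$ depending only on $K$. □

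**Remark 1** Lemma 1 uses only the bounds on the densities. It remains true if the models are selected with knowledge of $f$, as in the exact Kullback–Leibler projections of [1], provided the model class satisfies Assumption 2.

**Remark 2** The loss does not depend on there being a single good round length. Let level $s$ fall at step $s\Delta$ instead of step $s$, and divide the quantity defining $m$ by $\sqrt{2\Delta}$. As long as $m\ge4K$, the proof of Lemma 1 applies to every $t\in[s\Delta,(s+1)\Delta)$, where $s$ is the target's level, because $nt\le2nm\Delta\le L/4$. Lemma 2 then gives $\Omega(\Phi(L)/\sqrt\Delta)$. For fixed $\varepsilon\in(0,1)$, the loss is thus polynomial even when $L^{1-\varepsilon}$ consecutive round lengths are good.

## 4 Search without a given round length

Running each of the round lengths $1,\dots,L$ separately for time $L$ takes time $L^2$. We reduce this by giving them the same starting points.

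### 4.1 Sharing searches among round lengths

The *shared search with horizon $L$* is defined as follows.

1. Each pool receives its own list of independent pairs $(X_j,U_j)$, $j\ge1$, uniform on $\Omega\times[0,1]$.
2. For each $t\le L$, simulate $\lfloor L/t\rfloor$ rounds of the entire $M$-thread scheme with round length $t$. Call this *copy $t$*. Each copy keeps its own position in each list.
3. Within a copy, threads that need a starting point read their pool's list in order of index. A thread with model $g$ reads successive entries and *takes* the first with $U_j\le g(X_j)/K$.
4. All copies advance on one simulated clock. At each tick, the $M$ real threads execute those requested search steps that have not been executed before. The results are stored for all copies.

Step 3 is rejection sampling, so each copy has exactly the law of the scheme in Sect. 2.1.

At one tick there is at most one new step per list entry, so the new steps can run in parallel. If there are $W_i$ of them at tick $i$, they take $\lceil W_i/M\rceil$ units of real time. With $W=\sum_iW_i$, the whole procedure takes time at most

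$$L+W/M. \tag{3}$$

The *universal algorithm* runs the shared search twice with each horizon $2,4,8,\dots$, using fresh lists each time.

**Theorem 2** *Under Assumptions 1 and 2, the universal algorithm finds a point of $X^*$ in expected time at most $CK^4\,\Phi(\tau(f))$ whenever $\tau(f)<\infty$. Here $C$ is an absolute constant.*

### 4.2 Analysis

Fix $f$, a horizon $L\ge2$ and one pool. Weight each starting point by the length of its search:

$$w(x)=\frac{\min\{T(x),L\}}L,\qquad \nu(A)=\int_Aw\,d\mu\le1 .$$

Let $\mathcal H_j$ be the $\sigma$-field generated by the lists of the other pools and the first $j$ entries of this pool's list.

If copy $t$ reads entry $j$, let $\theta^t_j$ be the incumbent just before the reading thread reports at the end of that round. Only searches from earlier entries can have reported by then. Consequently the event that copy $t$ reads entry $j$, the model used to read it, and $\theta_j^t$ are all $\mathcal H_{j-1}$-measurable. Moreover,

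$$\theta^t_1\ge\theta^t_2\ge\cdots,\qquad \theta^t_j\in\{+\infty,Z(X_1),\dots,Z(X_{j-1})\}. \tag{4}$$

Define

$$h^t_j=\nu\{x:V(x,t)<\theta^t_j\},\qquad \Lambda^t_j=\sum_{i\le j}h^t_i,$$

with $h_j^t=0$ if copy $t$ does not read entry $j$. We call $\Lambda_j^t$ the *load* of the copy. For $\lambda>0$, let $A_j(\lambda)$ be the set of $x$ for which some copy $t$ reads entry $j$, has $\Lambda^t_j\le\lambda$, and satisfies $V(x,t)<\theta^t_j$. This set is determined by $\mathcal H_{j-1}$.

The next lemma bounds what all lightly loaded copies together are willing to admit. The bound does not depend on the number of copies.

**Lemma 3** *For every realization of the lists, every $j\ge1$ and every $\lambda>0$,*

$$\nu(A_j(\lambda))\le\frac{2\lambda}{\ln(j+1)}.$$

*Proof* Write $A=A_j(\lambda)$. For $x\in A$, let $t(x)$ be the smallest $t$ that witnesses membership. Fix $i\le j$ and partition $A$ according to the value of $\theta_i^{t(x)}$. By (4) there are at most $i$ classes.

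If $x$ and $y$ are in the same class and $t(y)\le t(x)$, then Assumption 1 and (4) give

$$V(y,t(x))\le V(y,t(y))<\theta_j^{t(y)}\le\theta_i^{t(y)}=\theta_i^{t(x)}.$$

So for $x$ in a class $S$ we have $h_i^{t(x)}\ge\nu\{y\in S:t(y)\le t(x)\}$. By symmetry, the pairs with $t(y)\le t(x)$ carry at least half the product measure of $S\times S$. The Cauchy–Schwarz inequality now gives

$$\int_Ah_i^{t(x)}\,d\nu(x)\ge\frac12\sum_S\nu(S)^2\ge\frac{\nu(A)^2}{2i}.$$

Summing over $i\le j$, we obtain

$$\lambda\,\nu(A)\ge\int_A\Lambda_j^{t(x)}\,d\nu(x)\ge\frac{\nu(A)^2}{2}\ln(j+1).\qquad\square$$

**Lemma 4** *For $r\ge0$ put $\lambda_r=4K^2(G+r)$. Then $\Pr(\Lambda^t_\infty>\lambda_r)\le e^{-2r}$ for every copy $t$.*

*Proof* Let $\xi_j=w(X_j)$ if copy $t$ takes entry $j$ and admits its search, and let $\xi_j=0$ otherwise. Every admitted search of a thread, except possibly its last, is finished within the $L$ simulated time units. Each thread therefore contributes at most 2 to $\sum_j\xi_j$, and $\sum_j\xi_j\le2G$.

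An entry with $X_j=x$ that is read is taken with probability $g(x)/K\ge K^{-2}$. Hence $\mathbb E[\xi_j\mid\mathcal H_{j-1}]\ge h_j^t/K^2$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E[e^{-\xi_j}\mid\mathcal H_{j-1}]\le\exp\left(-\frac{h_j^t}{2K^2}\right).$$

Thus $\exp\big(\Lambda_j^t/(2K^2)-\sum_{i\le j}\xi_i\big)$ is a supermartingale with initial value 1. By monotone convergence, $\mathbb E\exp(\Lambda^t_\infty/(2K^2))\le e^{2G}$. Markov's inequality gives the claim. □

**Lemma 5** *The shared search with horizon $L\geq2$ takes expected time $O(K^4\Phi(L))$, with an absolute implied constant.*

*Proof* We count the distinct steps executed on one pool's list. Put $q_0=\sqrt{L/a(L)}\ge1$, so that $\Phi(L)=Lq_0$, and let $q_r=2^rq_0$. Each copy requests at most $GL$ steps in this pool. The copies with $t\le q_0$ therefore account for at most $G\Phi(L)$ steps.

Divide the remaining copies into blocks $q_r<t\le2q_r$, where $q_r<L$. There are at most $1+\log_2L$ blocks. Let $n_r$ be the number of entries read by at least one copy in block $r$.

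Each copy in the block takes at most $GL/q_r$ entries, and it takes every entry with $U_j\le K^{-2}$ that it reads. So it cannot read past the $\lceil GL/q_r\rceil$th such entry. It follows that

$$\mathbb E\,n_r\le2K^2GL/q_r. \tag{5}$$

Also, $\{j\le n_r\}\in\mathcal H_{j-1}$. We split the steps requested by the block into three kinds.

*(a) The first $2q_r$ steps of a search.* By (5), their expected number is at most $4K^2GL$.

*(b) Steps requested by copies with $\Lambda_\infty^t>\lambda_r$.* The block has at most $2q_r$ copies. By Lemma 4, the expected number of these steps is at most

$$2q_r\,GL\,e^{-2r}=2(2/e^2)^r\,G\Phi(L).$$

*(c) All other steps.* Such a step lies beyond the first round of its search. Its entry $j$ was therefore admitted by a copy with load at most $\lambda_r$, so $X_j\in A_j(\lambda_r)$. At most $Lw(X_j)$ steps are ever executed on that entry. Since $X_j$ is independent of $\mathcal H_{j-1}$, the expected number of steps of this kind is at most

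$$L\,\mathbb E\sum_{j\le n_r}\nu(A_j(\lambda_r)). \tag{6}$$

Each term is at most 1. For $j>L^{1/4}$, Lemma 3 and the bound $\lambda_r\le4K^2G(r+1)$ give

$$\nu(A_j(\lambda_r))\le\min\left\{1,\frac{32K^2G(r+1)}{\ln L}\right\}\le\frac{64K^2(r+1)}{a(L)}.$$

Using (5) and $L/(a(L)q_0)=q_0$, we bound (6) by

$$L^{5/4}+128K^4(r+1)2^{-r}\,G\Phi(L).$$

Summing the three kinds over all blocks gives

$$O\big(K^2GL\log L+L^{5/4}\log L+K^4G\Phi(L)\big).$$

This is $O(K^4G\Phi(L))$, because $\Phi(L)\ge L^{3/2}/\sqrt{1+\ln L}$. There are $M/G$ pools, so $\mathbb EW=O(K^4M\Phi(L))$. The lemma follows from (3) and (1). □

*Proof of Theorem 2* Let $i_0=\lceil\log_2\tau(f)\rceil$. A shared search with horizon at least $2^{i_0}$ contains a copy that reports a point of $X^*$ with probability at least $1/2$. Hence horizon $2^{i_0+i}$ is reached before success with probability at most $4^{-i}$. That event is independent of the lists used at this horizon. By Lemma 5, the expected time is at most a constant times

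$$K^4\sum_{i=1}^{i_0-1}\Phi(2^i)+K^4\sum_{i\ge0}4^{-i}\,\Phi(2^{i_0+i}).$$

By (1) and $2^{3/2}<4$, this is $O(K^4\Phi(\tau(f)))$. □

Theorems 1 and 2 together determine the minimax time.

**Corollary 1** *Fix $K$, and consider local searches and model rules satisfying Assumptions 1 and 2. For $L\ge L_0(K)$, the optimal worst-case expected time to find a global minimum with $M$ threads, over instances with $\tau(f)\le L$, is $\Theta(\Phi(L))$. The constants depend only on $K$. The order is $L^{3/2}/\sqrt{\ln L}$ for the continuation rule of [1], where $G=1$, and $L^{3/2}$ when $G\ge\ln L$.*

**Remark 3** The polynomial loss is caused by continuation. If every unfinished search is dropped, only steps of kind (a) occur. Starting the blocks at $q_0=1$ then gives time $O(K^2L\log L)$, in agreement with [3].

**Remark 4** Theorem 2 needs some restriction on the models. Take $M=1$ and a landscape of $D$ cells, all long and of level 1, one of which is the target. Let the model rule sample only cell $t$ when the round length is $t\le D$. Then $\tau(f)\le2D\le L$, while the proof of Lemma 2 gives a lower bound of order $L^2$.

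## 5 Conclusions

We have determined the worst-case cost of removing the round length from the reactive scheme of [1], for deterministic descent methods and models within a fixed factor of uniform. A tuned time $\tau$ becomes $\Theta(\tau^{3/2}/\sqrt{\log\tau})$. This order is the same for every number of threads, and no form of interaction improves it. Running all round lengths on common starting points attains it.

Two questions remain open. Our hard functions have exponentially steep slopes, and we do not know the optimal loss for gradient descent on well-scaled smooth functions. Also, for $G>1$ we let an admitted search run to its end. Testing it again when another thread improves the incumbent gives a different rule, whose exact price we have not determined.
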